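# Phases & Episodes: The Cost of Reducing Stackelberg Equilibria to Single-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stackelberg equilibria in Markov games are often sought by running a single-agent RL solver a few times, for instance once to pre-train a meta-follower and once to train the leader. We determine how many runs such a method needs. We consider fully observed games with $n$ followers, $m$ actions per player, horizon $H$, history-dependent policies and any finite state space, accessed through a simulator with resets. A black-box reduction has $k$ training phases, makes $q$ queries per episode, and relies on a solver that is $\delta$-optimal over all policies. For $\varepsilon\le1/4$, $H\ge24$, $m\ge nH/\varepsilon$ and $k\le nH/24$, the least cost $q/\delta$ of finding an $\varepsilon$-approximate optimistic Stackelberg equilibrium is

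$$m^{\Theta(\min\{H,\;nH/k\})}.$$

In these games, $\Theta(nH)$ phases are necessary and sufficient at polynomial cost. The upper bound holds for every $m$, and its number of phases depends on neither the state space nor $\varepsilon$. Two-phase Meta-RL has exponential worst-case cost already with one follower and two actions. This remains true if the solver is $\delta$-optimal in each of $2^q$ contexts.

## 1 Introduction

Gerstgrasser and Parkes (2023) turn the search for a Stackelberg equilibrium into single-agent RL. Their construction places the followers' queries to the leader's policy inside the leader's episode, which makes the leader's problem a POMDP. The episodes are long, because the followers must learn to respond within each one. To shorten them, the authors add an earlier training phase, in which a contextual meta-follower learns to answer random leader policies. They express the hope that this approach will extend to much richer games.

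Their two methods illustrate an exchange: one more phase of training buys shorter episodes. How far does this exchange go? Would a better context, pre-training distribution or shaped reward make two phases enough for every game? If not, how many phases are needed?

We answer these questions for fully observed games, simulator access and a solver that is near-optimal over all policies.

1. **We determine the trade-off between phases and episodes.**
   - For every $\ell\le H$, at most $31nH/\ell$ phases find an $\varepsilon$-Stackelberg equilibrium at cost $(nmH/\varepsilon)^{O(\ell)}$, whatever the number of states (Theorem 1).
   - Every black-box reduction obeys a lower bound (Theorem 2). When $m\ge nH/\varepsilon$, the two bounds match up to a constant in the exponent, over the range of $k$ in Corollary 1.
2. **We show that better generalization does not rescue a constant number of phases.** Suppose each phase may contain $2^q$ contexts and the solver is near-optimal in every one. Polynomial cost then still requires $\Omega(H/\log H)$ phases (Theorem 3).

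These results count calls to the solver. They do not bound the time that the solver spends on a call.

Section 2 defines games and reductions. Section 3 states the results, and Section 4 describes the algorithm behind Theorem 1. The proofs are in Appendices A–D.

### 1.1 Prior Work

**Stackelberg learning through single-agent RL.** Our model abstracts the framework of Gerstgrasser and Parkes (2023), recently extended by Gerstgrasser et al. (2026). The latter prove that an optimal memoryless policy in their POMDP is an optimal commitment against the chosen response procedure. This leaves open what it costs to obtain an equilibrium response. Zhang et al. (2023) reduce optimal mediated equilibria to a zero-sum game, which still has two learners.

**Best-response oracles.** Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) call a single-agent solver repeatedly. Zhang and Sandholm (2024) show that double oracle can need exponentially many iterations. Hazan and Koren (2016) prove lower bounds for general matrix games with best-response oracles. Our reductions are more powerful, since they may design arbitrary training problems out of the game and all earlier policies. Jin et al. (2022) handle large zero-sum games through structural assumptions on a function class.

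**Techniques.** Promised values go back to Spear and Srivastava (1987) and Abreu et al. (1990). Letchford et al. (2012) and Gan et al. (2023) use them to compute commitments in explicitly given games. We also use sparse sampling (Kearns et al., 2002). Retraining where errors remain is the idea of boosting (Schapire, 1990), whose sequential depth was studied by Karbasi and Larsen (2024). The new ingredient in our upper bound is a way to repair all layers of a Bellman recursion at once.

Theorem 2 iterates a familiar hybrid argument from relativized proof systems (Fortnow et al., 1994). Theorem 3 follows the method of Aaronson et al. (2022), who use random restrictions against constant-depth towers of proof systems. Here each level returns a whole policy, and the number of levels grows.

## 2 Preliminaries

**Markov games.** Player $0$ is the leader, and players $1,\dots,n$ are followers. Each has $m\ge2$ actions. The game has a finite state set $S$, a fixed initial state and $H$ steps. All players observe the history $y$ of states, joint actions and rewards. A complete history gives player $i$ the return $R_i(y)\in[0,1]$.

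We write $P(y)$ for the product of the transition probabilities along $y$, and $P(y'\mid y)$ for the product along a continuation. A query to the *simulator* names a state and a joint action. It returns the rewards, which are determined by that pair, and a fresh sample of the next state.

**Stackelberg equilibria.** A profile $\pi$ gives each player a history-dependent randomized policy. Players randomize independently, with no mediator. Let $u_i(\pi)$ be player $i$'s expected return, and let $B_i(\pi)=\max_{\pi_i'}u_i(\pi_i',\pi_{-i})$.

**Definition 1.** Let $V^*$ be the largest value of $u_0(\pi)$ among profiles with $B_i(\pi)=u_i(\pi)$ for all followers $i$. For $0<\varepsilon\le1$, a profile is an *$\varepsilon$-Stackelberg equilibrium* if $u_0(\pi)\ge V^*-\varepsilon$ and $B_i(\pi)\le u_i(\pi)+\varepsilon$ for all followers $i$.

This is the Stackelberg–Nash concept for a leader with memory, where followers select the equilibrium that the leader prefers. The maximum exists by compactness.

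**Training problems.** A *trainable policy* $f$ is a function from observations to outputs. Outputs may be real vectors, such as action probabilities, so stochastic policies are included.

An *environment* is a randomized procedure that queries $f$, the simulator and previously trained policies, and then returns a reward in $[0,1]$. One run is an episode. Since $f$ is a fixed function, it satisfies the leader invariance condition of Gerstgrasser and Parkes, and the environment is a POMDP of the kind they construct.

A *$\delta$-solver*, for $0<\delta\le1$, returns a policy whose expected reward is within $\delta$ of the supremum over all policies. It may return any such policy.

**Definition 2.** A *$(k,q,\delta)$-reduction* consists of $k$ environments, solved in order, and an output procedure that samples any player's action at any history. Each episode makes at most $q$ queries, as does the output procedure over one play. These procedures may depend on $n,m,H,\varepsilon$ and on a shared random seed from a finite set, but they access the game only through the simulator.

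The reduction is *correct* if, for every game and every $\delta$-solver, it outputs an $\varepsilon$-Stackelberg equilibrium with probability at least $2/3$ over the seed. Its *cost* is $q/\delta$.

Later environments can adapt to earlier results by querying them. Our hard games are deterministic, so any preprocessing with $q$ queries can also be repeated from the seed in each episode. The lower bounds place no limit on computation.

## 3 The Trade-off between Phases and Episodes

We begin with the positive result.

**Theorem 1.** *For every $\ell\in\{1,\dots,H\}$ there is a correct reduction with at most $31nH/\ell$ phases and cost $(nmH/\varepsilon)^{O(\ell)}$. It needs no seed and succeeds for every $\delta$-solver. Moreover:*

1. *For $\ell=H$, one phase suffices.*
2. *For $\ell=1$ and fixed $n$, all environments can be taken to be fully observed MDPs. The cost remains polynomial in $m,H,1/\varepsilon$, and actions are vectors of length polynomial in $m,H,1/\varepsilon,\log|S|$.*

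The difficulty is that the solver may fail on a $\delta$ fraction of its training distribution, while a deviating follower can steer into exponentially rare histories. Section 4 shrinks the set of failures by a polynomial factor per round. The next theorem shows that this rate is essentially the best possible.

**Theorem 2.** *Let $H\ge2$ and $\varepsilon\le1/4$, and put $Q=\lceil100kq/\delta\rceil$. Every correct $(k,q,\delta)$-reduction satisfies*

$$Q>m^{\lfloor H/2\rfloor\,\min\{1,\;n/(k+1)\}}.$$

*This holds on deterministic games, even if only simulator queries are counted and all trained policies can be read in full.*

In the hard game, the leader's side proposes a string and one follower tries to refute it. Exactly one string has no refutation. In each phase, a valid solver can behave as though a $1/Q$ fraction of the remaining candidates had no refutation either. So each phase narrows the search by a factor of only $Q$.

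**Corollary 1.** *Let $\varepsilon\le1/4$, $H\ge24$, $m\ge nH/\varepsilon$ and $1\le k\le nH/24$. The least cost of a correct reduction with $k$ phases is $m^{\Theta(\min\{H,\,nH/k\})}$, with absolute constants in the exponent. For $m\ge nH/\varepsilon$ and growing $H$, the number of phases needed at cost $m^{O(1)}$ is $\Theta(nH)$.*

*Proof.* Put $\lambda=\min\{H,nH/k\}\ge24$. Theorem 2 gives $101kq/\delta>m^{\lambda/6}$. Since $101k\le m^2$, the cost exceeds $m^{\lambda/12}$.

For the upper bound, apply Theorem 1 with $\ell=\lceil31nH/k\rceil$ if this is at most $H$, and otherwise use its one-phase case. Either way $\ell\le32\lambda$. The last statement follows from the lower bound and the case $\ell=1$. ∎

One may hope to avoid Theorem 2 with a meta-learner that generalizes perfectly. To model this, let a *contextual reduction* pose up to $2^q$ environments in each phase, one per context. The solver must be $\delta$-optimal in every one. A query to an earlier phase names a context and may return its entire policy.

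**Theorem 3.** *Let $n=1$, $m=2$, $H\ge3$ and $\varepsilon\le1/10$, and put $Q=\lceil100kq/\delta\rceil$. Every correct contextual reduction satisfies*

$$Q^{6k+3}>2^{\lfloor(H-1)/2\rfloor}.$$

*This holds on deterministic constant-sum games. In particular, cost polynomial in $H$ requires $k=\Omega(H/\log H)$.*

Here the hard game is a debate about the parity of an exponentially long string. Randomly fixing most of the string makes every policy trained in a phase depend on few of the remaining bits. The parity still depends on all of them.

Definition 1 allows unrestricted leader policies, and this matters for Theorem 3. If the leader were confined to $2^q$ policies, each could simply be given its own context.

**Relation to prior approaches.** The table specializes our results to one follower and two actions, with $\varepsilon\le1/4$.

| Approach | Phases | Worst-case cost $q/\delta$ |
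|---|---|---|
| Follower learning inside the leader's episode | 1 | $2^{\Omega(H)}$ |
| Pre-trained meta-follower, then leader | 2 | $2^{\Omega(H)}$ |
| Any black-box reduction | $k$ | at least $2^{\Omega(H/k)}/(101k)$ |
| Section 4 | at most $31H$ | $\mathrm{poly}(H/\varepsilon)$ |

The second row covers every choice of context, pre-training distribution and reward shaping that fits Definition 2. Methods that train several agents simultaneously by gradient steps are outside the model.

## 4 Exploring and Patching

The algorithm maintains tables for a dynamic program over promises. The tables are stored implicitly in trained policies. Fix $\ell$, and set

$$d=2n+1,\quad K=\lceil128H/\varepsilon^2\rceil,\quad N=m(dHK)^2,\quad D=mN,\quad \gamma=D^{-\ell},\quad \delta=\gamma^3/(4H).$$

**Promises.** We track $d$ *criteria*.

- For each player $i$, criterion $i^-$ has terminal cost $1-R_i$, and everyone follows the profile.
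- For each follower $i$, criterion $i^+$ has terminal cost $R_i$, and follower $i$ deviates so as to maximize it.

Write $\kappa_r$ for the terminal cost of criterion $r$, and $C_r(\pi\mid y)$ for its value from history $y$. At the start of the game, $C_{i^-}=1-u_i$ and $C_{i^+}=B_i$. A *promise* $w\in W=\{0,1/K,\dots,1\}^d$ proposes an upper bound for each criterion.

**Plans and tables.** Cut the horizon into $J=\lceil H/\ell\rceil$ blocks of at most $\ell$ steps. A *cell* of layer $j$ is a pair $c=(y,w)$, where $y$ is a history at the start of block $j$. Layer $J+1$ uses complete histories. Put $P(c)=P(y)$.

A *plan* $z$ for $c$ specifies every player's mixed action throughout the block. It also specifies a new promise $w^z(y')$ for each history $y'$ at the end of the block. A trained policy supplies a plan by answering queries about these items.

Each cell in layers $2,\dots,J$ has an entry $(v(c),z(c))$. The number $v(c)\in[0,1]$ estimates by how much the promise must be exceeded. In the last layer we fix

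$$v(y,w)=\max\{0,\max_r(\kappa_r(y)-w_r)\}.$$

Let $C_r^z(y)$ be the value of criterion $r$ over one block played by $z$, with cost $w_r^z(y')+v(y',w^z(y'))$ at its end. The plan's *shortfall* is

$$\Psi(c,z)=\operatorname{clip}_{[0,1]}\max_r\big(C_r^z(y)-w_r\big).$$

**Testing a plan.** We estimate each $C_r^z(y)$ by sparse sampling. At each node, and for each action of the deviating follower, draw $N$ independent successors and average their recursive estimates. Then take the maximum over those actions. For criteria $i^-$ there is just one average.

Substituting these estimates into $\Psi$ gives a random *test* in $[0,1]$. Let $\Phi(c,z)$ be its expectation, and let $\widehat\Phi(c,z)$ be the mean of $\lceil16\gamma^{-6}\rceil$ independent tests. The *residual* of a cell is

$$e(c)=\max\big\{\Phi(c,z(c))-v(c),\ \ v(c)-\inf_z\Phi(c,z)\big\}\in[0,1].$$

**Explorers.** An *explorer* $\rho$ for layer $j$ controls all players until the start of block $j$, and then picks $w$. It chooses one action or coordinate at a time by announcing a probability vector. Let $\rho(c)$ be the product of the announced probabilities along $c$.

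This number can be computed with $O(nH)$ queries, and the explorer reaches $c$ with probability $P(c)\rho(c)$. The functions $\rho(\cdot)$ are realization plans, so they form a convex set.

**Algorithm 1.** Start with arbitrary fixed entries. Define

$$T=1+\Big\lceil\frac{(n+1)H+d}{\ell}\Big\rceil+(d+5)(J-1),\qquad b_{j,t}=\gamma^{\,t-T+(d+5)(j-1)}.$$

If $J>1$, run the following three steps for $t=0,\dots,T-1$. In steps 1 and 2, each episode draws a layer $j\in\{2,\dots,J\}$ uniformly and shows it to the policy. Write $b=b_{j,t}$.

1. **Explore (one phase).** The policy acts as an explorer $\rho$, reaches a cell $c$, and offers a competing plan $z'$. Its reward is
$$\min\Big\{1,\frac1{b\rho(c)}\Big\}\cdot\max\big\{0,\ \widehat\Phi(c,z(c))-v(c),\ v(c)-\widehat\Phi(c,z')\big\}.$$
2. **Fit (one phase).** The explorer just trained reaches a cell $c$, and the new policy proposes an entry $(v',z')$. Its reward is
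$$1-\tfrac12\big(\widehat\Phi(c,z')+|v'-\widehat\Phi(c,z')|\big).$$
3. **Patch (no training).** In all layers at once, adopt the new entry exactly on the cells with $b\rho(c)\ge\gamma$.

A **final phase** chooses a promise $w$ and a plan $z$ for the initial history. Call $w$ *balanced* if $w_{i^+}+w_{i^-}\le1+2/K$ for all followers. With $\Lambda=8/\varepsilon$, the reward is zero for unbalanced $w$, and otherwise it is

$$1-\frac{w_{0^-}+\Lambda\cdot\text{test}}{1+\Lambda}.$$

The output profile plays $z$ during the first block. At the end of each block, it looks up the cell given by the history and the new promise, and plays that cell's plan.

**Lemma 1.** *After the last round, $\mathbb E_\sigma[e(c)]\le1/K$ for every layer in $\{2,\dots,J\}$ and every explorer $\sigma$ for that layer.*

The first factor in the exploration reward forces the explorer to spread over about $b$ cells, where cells are counted with weight $P$. A patch is trusted only where its explorer was likely to go. It therefore changes a set of weight at most $b/\gamma$, however badly it generalizes elsewhere.

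Later layers have much smaller budgets, so their changes barely disturb earlier layers. All budgets can then shrink together. Once $b\le1$, an explorer may concentrate as much as it likes, and the guarantee covers every way of playing the game.

## 5 Conclusion

For fully observed games with enough actions, we have determined how episode length and solver accuracy trade against the number of training phases. No constant number of phases gives a general black-box method of polynomial cost. A number linear in $nH$ does, and it achieves the leader's globally optimal value up to $\varepsilon$.

The lower bounds concern worst-case games with exponentially many states. They leave room for methods that exploit the structure of a domain or the code of its simulator. For binary actions, a logarithmic gap remains in the number of phases. We also leave open the corresponding bounds for private information and for memoryless leaders.

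## References

- Aaronson, Ingram and Kretschmer (2022). The acrobatics of BQP. arXiv:2111.10409.
- Abreu, Pearce and Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
- Fortnow, Rompel and Sipser (1994). On the power of multi-prover interactive protocols. *Theoretical Computer Science*.
- Gan, Majumdar, Mandal and Radanovic (2023). Sequential principal-agent problems with communication: efficient computation and learning. Preprint.
- Gerstgrasser and Parkes (2023). Oracles & followers: Stackelberg equilibria in deep multi-agent reinforcement learning. *ICML*. arXiv:2210.11942.
- Gerstgrasser, Brero, Eden, et al. (2026). Stackelberg POMDP: learning to lead via reinforcement learning. arXiv:2210.03852, October 2026 version.
- Håstad (1986). *Computational Limitations of Small-Depth Circuits*. PhD thesis, MIT.
- Hazan and Koren (2016). The computational power of optimization in online learning. *STOC*.
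- Jin, Liu and Yu (2022). The power of exploiter: provable multi-agent RL in large state spaces. arXiv:2106.03352.
- Karbasi and Larsen (2024). The impossibility of parallelizing boosting. *ALT*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Lanctot et al. (2017). A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*.
- Letchford, MacDermed, Conitzer, Parr and Isbell (2012). Computing optimal strategies to commit to in stochastic games. *AAAI*.
- McMahan, Gordon and Blum (2003). Planning in the presence of cost functions controlled by an adversary. *ICML*.
- Schapire (1990). The strength of weak learnability. *Machine Learning*.
- Spear and Srivastava (1987). On repeated moral hazard with discounting. *Review of Economic Studies*.
- Thapen (2022). Notes on switching lemmas. arXiv:2202.05651.
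- Zhang et al. (2023). Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games. *NeurIPS*.
- Zhang and Sandholm (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

## A Proof of Lemma 1 and Theorem 1

### A.1 Two properties of the test

**Accuracy.** The recursive estimates lie in $[0,2]$, so each average of $N$ of them has variance at most $1/N$. At a node, the maximum of the averages differs from the maximum of their expectations by at most $\sqrt{m/N}$ in expected absolute value. By induction on depth, the estimate of $C_r^z$ has expected absolute error at most $\ell\sqrt{m/N}\le1/(dK)$. Summing over the criteria gives

$$|\Phi(c,z)-\Psi(c,z)|\le1/K.\tag{1}$$

**Stability.** A test generates at most $dD^\ell\le\gamma^{-2}$ leaves, and it reads the next table only at those leaves. Each leaf equals a given continuation $y'$ with probability at most $P(y'\mid y)$.

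Suppose the next table changes only on a set $G$ of cells. Let $\Delta(c)$ be the supremum over $z$ of the resulting absolute change in $\Phi(c,z)$. A run of the test is unaffected unless it reads a cell of $G$. Therefore

$$\Delta(y,w)\le\gamma^{-2}\sum_{(y',w')\in G}P(y'\mid y),$$

where $P(y'\mid y)=0$ unless $y'$ extends $y$. Write $P(G)=\sum_{c\in G}P(c)$. Since $|W|\le\gamma^{-d}$,

$$\sum_cP(c)\Delta(c)\le\gamma^{-d-2}P(G).\tag{2}$$

### A.2 Proof of Lemma 1

Fix a layer $j$ and a round $t$. Put $b=b_{j,t}$ and $b'=b_{j,t+1}=\gamma b$. For the current residual $e$, define

$$F(x)=\max_\sigma\sum_cP(c)\,e(c)\min\{1,x\sigma(c)\},\qquad \varphi_t=F(b)/b.$$

The ratio $F(x)/x$ is nonincreasing in $x$. For $x\le1$ it equals $\max_\sigma\mathbb E_\sigma[e]$. We show that $\varphi_{t+1}\le\varphi_t+4\gamma$.

**What the solver guarantees.** Put $\eta=\gamma^3/4=H\delta$. A policy that is $\delta$-optimal for the mixture of layers is $\eta$-optimal for each layer. Also $\mathbb E|\widehat\Phi-\Phi|\le\eta/2$.

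If $\widehat\Phi$ is replaced by $\Phi$, the exploration problem has value $F(b)/b$. The replacement changes any policy's expected reward by at most $\eta$. So the trained explorer $\rho$ is $3\eta$-optimal for the exact problem, and

$$\sum_cP(c)e(c)\min\{1,b\rho(c)\}\ge F(b)-\gamma^3b.\tag{3}$$

Let $e'$ be the residual of the fitted entries against the old next table. Then

$$e'(c)\le\Phi(c,z')-\inf_z\Phi(c,z)+|v'-\Phi(c,z')|.$$

The right side is twice the loss of optimality in the fitting problem with exact $\Phi$. The replacement changes expected fitting rewards by at most $\eta/2$. Hence

$$\mathbb E_\rho[e']\le4\eta=\gamma^3.\tag{4}$$

Let $G=\{c:b\rho(c)\ge\gamma\}$ be the patched set, so that $P(G)\le b/\gamma$. The new residual is at most

$$e\,\mathbf 1_{c\notin G}+e'\,\mathbf 1_{c\in G}+\Delta,$$

where $\Delta$ comes from the patch in layer $j+1$. We bound the three terms in turn.

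**Unpatched cells.** Fix any explorer $\sigma$, and let

$$U=\sum_{c\notin G}P(c)e(c)\min\{1,b'\sigma(c)\}\le b'.$$

Outside $G$ we have $b\rho<\gamma$, and so

$$\min\{1,b\rho+b'\sigma\}-\min\{1,b\rho\}\ge(1-\gamma)\min\{1,b'\sigma\}.$$

On $G$ the left side is nonnegative. By convexity, $(b\rho+b'\sigma)/(b+b')$ is an explorer. Using (3) and the monotonicity of $F(x)/x$,

$$(1-\gamma)U\le F(b+b')-F(b)+\gamma^3b\le b'\varphi_t+\gamma^3b.$$

Since $U\le b'$, it follows that $U\le b'(\varphi_t+2\gamma)$.

**Patched cells.** By (4),

$$\sum_{c\in G}P(c)e'(c)\le(b/\gamma)\,\mathbb E_\rho[e']\le\gamma b'.$$

**Changes in the next layer.** For $j=J$ there are none. Otherwise the patched set in layer $j+1$ has weight at most $b_{j+1,t}/\gamma=\gamma^{d+4}b$. By (2),

$$\sum_cP(c)\Delta(c)\le\gamma^2b=\gamma b'.$$

Adding the three bounds and maximizing over $\sigma$ gives $\varphi_{t+1}\le\varphi_t+4\gamma$.

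**First and last rounds.** The total weight of a layer is at most $m^{(n+1)H}|W|\le D^{(n+1)H+d}$. By the choice of $T$, this is at most $\gamma b_{j,0}$. So $\varphi_0\le\gamma$.

Since $J-1\le H/\ell$, we have $T\le(5n+10)H/\ell\le15nH/\ell$. Thus

$$\varphi_T\le(4T+1)\gamma\le61nH/D\le1/K.$$

Finally $b_{j,T}\le1$, so $\varphi_T=\max_\sigma\mathbb E_\sigma[e]$. ∎

### A.3 Proof of Theorem 1

All tables below are the final ones. Let $y_1$ be the initial history.

**Promises are kept.** Suppose the final phase chooses $(w,z)$. Let $\hat\pi$ be the output profile, and put $c_1=(y_1,w)$. We claim that every criterion satisfies

$$C_r(\hat\pi\mid y_1)\le w_r+\Phi(c_1,z)+2H/K.\tag{5}$$

Fix $r$ and, if $r=i^+$, any deviation by follower $i$. Let $c_j=(y_j,w^j)$ be the cells visited. Set $v(c_1)=\Phi(c_1,z)$ and $e(c_1)=0$, and define

$$X_j=\min\{1,w_r^j+v(c_j)\}.$$

By the definition of $\Psi$, by (1), and by the definition of the residual,

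$$\mathbb E[X_{j+1}\mid y_j]\le\min\{1,w_r^j+\Psi(c_j,z(c_j))\}\le X_j+e(c_j)+1/K,$$

where $z(c_1)=z$. Each $w^j$ is a function of $y_j$, so $c_j$ is distributed as under some explorer. Lemma 1 gives $\mathbb E[e(c_j)]\le1/K$. Since $X_{J+1}\ge\kappa_r(y_{J+1})$, summing over $j$ proves (5).

**The optimum is available.** Let $\pi^*$ attain $V^*$. Let $w^*(y)$ be the vector $(C_r(\pi^*\mid y))_r$, rounded up to $W$. Then $w^*(y_1)$ is balanced, its $0^-$ coordinate is at most $1-V^*+1/K$, and $v(y,w^*(y))=0$ in the last layer.

For $y$ at the start of a block, let $M(y)$ be the largest value of $\mathbb E[v(y',w^*(y'))]$ over all ways of controlling the players during that block. The plan that plays $\pi^*$ and promises $w^*$ has shortfall at most $1/K+M(y)$. By (1), there is a plan $z_y$ with

$$\Phi\big((y,w^*(y)),z_y\big)\le3/K+M(y).\tag{6}$$

One term $1/K$ here is spare, and is used in Appendix B. In layers $2,\dots,J$ it follows that

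$$v(y,w^*(y))\le e(y,w^*(y))+3/K+M(y).$$

Now follow the controls that attain $M$ in successive blocks. Together with $w^*$, they define an explorer for each layer. Lemma 1 then gives

$$\Phi\big((y_1,w^*(y_1)),z_{y_1}\big)\le4H/K.$$

**The final phase.** The choice just described earns more than $1/2$, so the solver returns a balanced $w$. We have $4\Lambda H/K\le\varepsilon/4$ and $(1+\Lambda)\delta\le\varepsilon/4$. Near-optimality therefore gives

$$w_{0^-}+\Lambda\,\Phi(c_1,z)\le1-V^*+1/K+\varepsilon/2.$$

By (5) and $\Lambda\ge1$,

$$u_0(\hat\pi)\ge V^*-\varepsilon/2-3H/K\ge V^*-\varepsilon.$$

The same inequality gives $\Phi(c_1,z)\le2/\Lambda=\varepsilon/4$. Adding (5) for $i^+$ and $i^-$, and using balance, yields

$$B_i(\hat\pi)-u_i(\hat\pi)\le2/K+2\Phi(c_1,z)+4H/K\le\varepsilon.$$

**Resources.** There are at most $2T+1\le31nH/\ell$ phases. When $\ell=H$ we have $J=1$, and only the final phase is run.

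To look up an entry, evaluate the earlier explorers at the cell and use the latest patch that applies. This takes $O(TnH)$ queries and calls no test, so costs do not compound across layers. An episode runs $O(\gamma^{-6})$ tests, each with at most $\gamma^{-2}$ leaves. Hence $q$ and $1/\delta$ are both $D^{O(\ell)}=(nmH/\varepsilon)^{O(\ell)}$.

This proves everything except item 2, which is proved next. ∎

## B Theorem 1: Fully Observed Training Problems

Let $\ell=1$. We restrict plans to a family with short descriptions, so that the trained policy can output a whole plan as one action.

Fix a cell and the players' mixed actions. An *outcome* is a joint action $a$ together with a next state. Each $C_r^z$ is a maximum of expectations, one for each action of the deviating follower, or a single expectation if $r=i^-$.

Index all these expectations by $p$. There are at most $dm$ of them. Expectation $p$ belongs to a criterion $r(p)$ and gives outcome $o$ the probability

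$$\mu_p(o)=x_p(a)P(s'\mid s,a),$$

where $x_p(a)$ is determined by the mixed actions. Its cost under promise $w'$ is $g_p(o,w')=w'_{r(p)}+v(yo,w')\in[0,2]$.

For a probability vector $\theta$ over the indices, the *greedy rule* assigns to $o$ a promise minimizing $\sum_p\theta_px_p(a)g_p(o,w')$, with fixed tie-breaking. It can be evaluated with $|W|$ lookups in the current table.

Let $L$ be the least power of two with $L\ge2dmK^2$. A *short plan* consists of:

- the mixed actions;
- a list of at most $dmL$ outcomes, with their promises;
- $L$ weight vectors, and an affine hash over $\mathbb F_2$ that assigns each unlisted outcome to one of their greedy rules.

**Lemma 2.** *For every plan $z$ there is a short plan $\tilde z$ with $\Psi(c,\tilde z)\le\Psi(c,z)+1/K$.*

*Proof.* Keep the mixed actions. List every outcome with $\mu_p(o)>1/L$ for some $p$, and keep its promise.

On the unlisted outcomes, the greedy rule for $\theta$ minimizes the $\theta$-weighted sum of expected costs. There are finitely many rules. By the minimax theorem, some distribution over greedy rules has expected cost on these outcomes no larger than that of $z$, for all $p$ simultaneously.

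Draw $L$ rules independently from this distribution, and draw a uniformly random affine hash. The hash values are uniform and pairwise independent. For each $p$, the choice of rules contributes variance at most $1/L$ to the expected cost. The hash contributes at most $\sum_{o\text{ unlisted}}\mu_p(o)^2\le1/L$.

So the expected largest deviation over $p$ is at most $\sqrt{2dm/L}\le1/K$. Some realization achieves this bound. ∎

Run Algorithm 1 with short plans only, including in the infimum that defines $e$. Inequality (1) is unchanged. So is (2), because even the greedy rules read the table only at sampled leaves. Thus Lemma 1 and (5) hold as before, and Lemma 2 uses the spare $1/K$ in (6).

The cost grows by a factor $|W|=(K+1)^{2n+1}$, which is polynomial for fixed $n$. In exploration, let the policy observe the whole episode so far, including its announced probabilities. The law of its reward is determined by this observation and its last action. The fitting and final phases have one step each. All three environments are therefore fully observed MDPs. ∎

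## C Proof of Theorem 2

Put $h=\lfloor H/2\rfloor$. Suppose, contrary to the theorem, that $Q\le m^h$ and $Q^{k+1}\le m^{nh}$.

**The games.** In the first $h$ steps, the $n$ players other than follower 1 jointly choose a string $x\in X$, where $|X|=m^{nh}$. In the next $h$ steps, follower 1 chooses $\zeta\in Y$, where $|Y|=m^h$. All other actions have no effect.

A game is specified by a function $g:X\to Y\cup\{\bot\}$. If $\zeta=g(x)$, follower 1 receives $1$ and the leader receives $0$. Otherwise these payoffs are reversed. The other followers always receive $0$. A simulator query tests at most one pair $(x,\zeta)$.

Suppose $g(x)=\bot$ for exactly one string $x^*$. Then $V^*=1$. A $\frac14$-Stackelberg equilibrium has $u_1\le1/4$, and hence $B_1\le1/2$. Follower 1 can win whenever $x\ne x^*$. So the equilibrium must produce $x^*$ with probability at least $1/2$.

**A random instance.** Draw $g:X\to Y$ uniformly. Fix $Z_0\subseteq X$ of size $Q^{k+1}$. Independently of $g$, draw successive uniform subsets

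$$Z_0\supset Z_1\supset\dots\supset Z_{k+1}=\{x^*\},\qquad |Z_t|=Q^{k+1-t}.$$

Let $g_t$ be $g$ with its values on $Z_t$ replaced by $\bot$. The true game is $g_{k+1}$.

Define $f_t$ recursively as a $\delta/4$-optimal policy for environment $t$, run with $f_1,\dots,f_{t-1}$ in the game $g_t$. We choose it as a function of the seed, the sets $Z_1,\dots,Z_t$, and the values of $g$ outside $Z_t$.

**These answers are valid in the true game.** Let $f_t^\circ$ be $\delta/4$-optimal for the same environment in the true game. We choose it as a function of the seed, $g$, $Z_1,\dots,Z_{t-1}$ and $x^*$.

Call a query $(x,g(x))$ *revealing* if $x\in Z_t\setminus\{x^*\}$. The game $g_t$ and the true game agree on all other queries.

Let $A$ be the probability that an episode of $f_t^\circ$ in the true game makes a revealing query. Given everything on which this episode depends, each $x\ne x^*$ lies in $Z_t$ with probability at most $1/Q$. Hence $\mathbb E A\le q/Q$.

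Let $A'$ be the probability that an episode of $f_t$ in the game $g_t$ makes a revealing query. This episode is independent of the values of $g$ on $Z_t$. Hence $\mathbb EA'\le q/|Y|\le q/Q$.

Write $\mathrm{Val}$ and $\mathrm{Val}_t$ for expected reward in the true game and in $g_t$. Coupling the episodes until a revealing query gives

$$\mathrm{Val}(f_t)\ge\mathrm{Val}_t(f_t)-A'\ge\mathrm{Val}_t(f_t^\circ)-\frac\delta4-A'\ge\sup_f\mathrm{Val}(f)-\frac\delta2-A-A'.$$

By Markov's inequality, $f_t$ fails to be $\delta$-optimal with probability at most $4q/(\delta Q)\le1/(25k)$.

Let the solver return $f_t$ whenever it is $\delta$-optimal, and any valid answer otherwise. With probability at least $24/25$, it returns all of $f_1,\dots,f_k$.

**The output misses $x^*$.** Run the output procedure with $f_1,\dots,f_k$ in the game $g_k$. Given $Z_k$, this run is independent of $x^*$ and of the values of $g$ on $Z_k$. It produces $x^*$ with probability at most $1/Q$. It differs from the run in the true game with probability at most $q/Q$.

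So the probability of producing $x^*$ in the true game has expectation at most $(q+1)/Q\le1/50$. It reaches $1/2$ with probability at most $1/25$.

The reduction therefore succeeds with probability at most $2/25$. By averaging, we can fix $g$ and the sets $Z_t$. This gives one game and one valid solver for which the reduction is not correct. The argument never restricted access to trained policies. ∎

## D Proof of Theorem 3

We use Håstad's switching lemma in the form given by Thapen (2022, Lemma 1).

> **Switching lemma.** Take a DNF whose terms have width at most $r$. Leave each variable free independently with probability $p<1/9$, and assign the others uniformly at random. The canonical decision tree of the restricted DNF has height at least $s$ with probability at most $(9pr)^s$.

The canonical tree repeatedly reads the free variables of the first term not yet falsified. Each of its leaves either exhibits a satisfied term or shows that no term is satisfied.

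Put $h=\lfloor(H-1)/2\rfloor$, and suppose that $2^h\ge Q^{6k+3}$.

**The games.** A game is specified by a string $\beta\in\{0,1\}^{2^h}$. The leader first claims a value for its parity. The following two steps are then repeated $h$ times:

1. The leader claims a parity for the left half of the current interval. With the current claim, this determines a claim for the right half.
2. The follower selects one half, whose claim becomes the current claim.

The leader receives $1$ if the final claim about a single bit is true. Otherwise the follower receives $1$. A simulator query reads at most one bit of $\beta$.

A truthful leader always wins, so $V^*=1$. If a claim is false, then one of the two claims derived from it is false, so the follower can force a win. In a $\frac1{10}$-Stackelberg equilibrium we have $B_1\le1/5$. Its first claim is therefore correct with probability at least $4/5$.

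**The invariant.** Draw $\beta$ uniformly, and fix the seed. In each phase we shrink a set of *free* positions at random, independently of $\beta$, and fix the other positions to their values in $\beta$.

For every context seen so far, we maintain a decision tree on the free bits, of depth at most $Q^2$, whose leaves are policies. The trees depend only on the seed, the sets chosen so far and the fixed bits. The solver will try to answer with the leaf that $\beta$ reaches.

Consider a context in the next phase. Substitute the existing trees for the earlier policies. For any policy $f$, an episode now reads at most $qQ^2$ free bits. Let $\mathrm{Val}(f,\beta)$ be its expected reward, defined in this way for every assignment of those bits. We restrict the free set twice, using the same restrictions for all contexts in the phase.

**First restriction: a near-optimal policy has a short certificate.** Choose $f_\beta$ within $\delta/3$ of optimal for $\mathrm{Val}(\cdot,\beta)$. Let $\mu_i$ be the probability that its episode on $\beta$ reads bit $i$. Then $\sum_i\mu_i\le qQ^2$.

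Keep each free position with probability $Q^{-4}$, and call the resulting set $E$. Put

$$\tau=\frac{\delta}{3Q},\qquad \xi=\sum_{i\in E}\min\{1,\mu_i/\tau\}.$$

Given $\beta$, the summands are independent, and $\mathbb E\xi\le3q/(\delta Q)\le1$. Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E2^\xi\le3$. Thus $\xi<Q$ except with probability $3\cdot2^{-Q}$.

When $\xi<Q$, fewer than $Q$ positions of $E$ have $\mu_i\ge\tau$. The other positions of $E$ have total reading probability at most $\delta/3$. So fixing the former positions as in $\beta$ guarantees that $f_\beta$ earns at least $\mathrm{Val}(f_\beta,\beta)-\delta/3$, whatever the other bits in $E$ are.

**Second restriction: a shallow tree finds a certificate.** Fix the bits outside $E$. For each threshold $\theta\in\{0,\delta/3,2\delta/3,\dots\}\cap[0,1]$, form a DNF on $E$. It contains every term of width at most $Q$ for which some single policy earns at least $\theta$ on all assignments satisfying the term. Attach one such policy to each term.

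There are at most $Q$ thresholds, and these DNFs do not depend on the bits in $E$. Keep each position of $E$ with probability $Q^{-2}$. By the switching lemma, each canonical tree has height less than $Q$, except with probability $(9/Q)^Q\le2^{-Q}$.

Run these trees in succession. Output the policy attached to the satisfied term found at the largest threshold. Threshold $0$ always has a satisfied term. The combined tree has depth at most $Q^2$. If a canonical tree is too tall, use an arbitrary constant tree instead, so that the invariant always holds.

If neither restriction fails, the certificate for $f_\beta$ shows that the selected threshold is at least $\mathrm{Val}(f_\beta,\beta)-2\delta/3$. The selected policy is then $\delta$-optimal.

**The output cannot compute parity.** Let the solver return each tree's answer when that answer is valid, and any valid answer otherwise. Since $Q\ge100$ and $k,q\le Q/100$, the probability that any restriction fails, in any phase or context, is at most

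$$k\,2^q\,(Q+3)\,2^{-Q}<1/100.$$

Outside this event, the solver agrees with all the trees.

After $k$ phases, the number of free positions is binomial with mean $2^hQ^{-6k}\ge Q^3$. By Chebyshev's inequality, it exceeds $qQ^2$ except with probability $1/100$.

With the trees substituted, the output procedure chooses the first claim after reading at most $qQ^2$ free bits. Given the restrictions, the free bits are uniform. If there are more than $qQ^2$ of them, the claim is correct with probability exactly $1/2$ on average over these bits. By Markov's inequality, its probability of being correct reaches $4/5$ for at most a $5/8$ fraction of their values.

The reduction thus succeeds with probability at most $5/8+2/100<2/3$. Averaging over the seed, and then fixing $\beta$ and the random sets, gives a game and a valid solver that contradict correctness. ∎
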